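\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FPP}{\mathrm{FPP}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Least Favourable Dependence for Bayesian Multiplicity Correction in Testing Mutually Exclusive Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian test of $n$ mutually exclusive hypotheses about a normal mean vector is studied under an arbitrary known covariance matrix. When the prior variance is estimated by Type II maximum likelihood and the posterior threshold is at least $1/3$, the largest false positive probability over all covariance matrices is shown to be $(\kappa+o(1))/\log n$, with $\kappa$ explicit. Independence attains this value. For small thresholds, independence is shown not to be least favourable. Sharp worst-case results are also obtained for prespecified prior variances and over all data-dependent ones. These theorems extend those of Chang and Berger for equicorrelated data and correct their constants in the adaptive case.
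\end{abstract}

\section{Introduction}

A multiplicity correction is most useful when its guarantee survives dependence among the test statistics. For the largest absolute value of normal statistics this is settled by \v{S}id\'ak's inequality \cite{sidak}, which says that independence is least favourable. The Gaussian correlation inequality gives related guarantees for other tests built from symmetric convex sets or functions (\cite{jkw}, \cite{ramdas}). When the cutoff for one statistic depends on the others, the question is harder; see \cite{zhang} for recent progress on the two-sided Simes test.

Bayesian tests are of this harder kind. They correct for multiplicity through prior model probabilities \cite{scottberger}, and each posterior probability involves all of the data, both in its normalizing constant and in any estimated hyperparameter. Their frequentist error rates for independent normal means are studied in \cite{castillo} and \cite{cb2}.

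The closest earlier work is that of Chang and Berger \cite{cb}. They observe
\begin{equation}\label{model}
X\sim N_n(\theta,\Sigma)
\end{equation}
and compare the null model $M_0:\theta=0$ with the models $M_i$, $1\le i\le n$, in which only $\theta_i$ is nonzero. A signal is declared when some $M_i$ has posterior probability above $p$. For $\Sigma$ with unit variances and a fixed common correlation $\rho\in[0,1)$, they find that the false positive probability (FPP) decays polynomially in $n$ for a fixed prior variance, and at rate $1/\log n$ when that variance is estimated by Type II maximum likelihood. Their analysis uses the fact that equicorrelated observations become independent once one common factor is removed. (Section numbers and constants quoted from \cite{cb} refer to the arXiv version.)

Here $\Sigma$ is unrestricted. The signal is measured in units of its standard error, which leaves the procedure of \cite{cb} unchanged in their model. Let $r$ be the prior probability of $M_0$. The main result is that, for $p\ge1/3$, the Type II maximum likelihood procedure satisfies
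\[
\sup_\Sigma \FPP=\frac{\kappa+o(1)}{\log n},
\]
where $\kappa$ is the positive solution of
\begin{equation}\label{kappaintro}
\kappa=\frac{(1-p)(1-r)}{p}\cdot
\frac{\sqrt{s/\pi}\;e^{-s}}{r+(1-r)\{2\Phi(\sqrt{2s})-1\}},\qquad s=\frac12+\kappa .
\end{equation}
The supremum is asymptotically attained by independent data, by equicorrelated data uniformly in $\rho\in[0,1)$, and by all covariance matrices of bounded condition number. The constant is strictly larger than the one stated in \cite{cb}, for a reason explained in Remark \ref{correction}.

Section 2 proves a finite-sample Bonferroni inequality with a data-dependent weight, which is the tool for handling general $\Sigma$. Section 3 describes the Bayesian test. Section 4 treats prespecified prior variances. Section 5 treats data-dependent ones, proves the main result, and shows that a restriction on $p$ is necessary. Auxiliary results are in the Appendix.

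\section{Frequentist Multiplicity Control}

\subsection{Scores}

Let $\Omega=\Sigma^{-1}$ and define
\[
Y_i=\frac{(\Omega X)_i}{\sqrt{\Omega_{ii}}},\qquad
R_{ij}=\frac{\Omega_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}}} .
\]
The likelihood ratio of $M_i$ to $M_0$ is $\exp(\mu Y_i-\mu^2/2)$, where $\mu=\theta_i\sqrt{\Omega_{ii}}$. Under $M_0$ we have $Y\sim N_n(0,R)$, and $\PP$ and $\EE$ refer to this distribution. Suprema over $R$ run over all $n\times n$ correlation matrices, including singular ones.

Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$, and
\[
\bar\Phi=1-\Phi,\qquad P_i=2\bar\Phi(|Y_i|),\qquad u=\sqrt{2\log n}.
\]
The worst-case upper bounds below need no assumption on $R$. They will be attained under the following condition.

\begin{defn}
A sequence of correlation matrices satisfies condition (W) if, for a fixed $\rho_0<1$ and all large $n$,
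\[
\max_{i\ne j}|R_{ij}|\le\rho_0
\qquad\text{and}\qquad
\Gamma_n:=\max_i\sum_jR_{ij}^2=n^{o(1)} .
\]
\end{defn}

In the equicorrelated model, $|R_{ij}|=\rho/\{1+(n-2)\rho\}\le1/(n-1)$ for $i\neq j$, so (W) holds for every sequence $\rho=\rho_n\in[0,1)$. If $\Sigma$ has condition number at most $C$, the eigenvalues of $R$ lie in $[1/C,C]$, and (W) holds with $\rho_0=1-1/C$ and $\Gamma_n\le C$.

\subsection{A Weighted Bonferroni Inequality}

The likelihood ratio for a signal of size $\mu$, with uniformly chosen sign and position, is
\[
\Lambda_\mu=\frac1n\sum_{j=1}^n e^{-\mu^2/2}\cosh(\mu Y_j).
\]
A Bonferroni level can be divided by a geometric mean of these ratios at almost no cost.

\begin{thm}\label{bonf}
Let $\nu$ be a nonrandom measure on $[0,a]$ of total mass at most one, and put
\[
T=\exp\Big\{-\int\log\Lambda_\mu\;\nu(d\mu)\Big\}.
\]
For every $n$, every $R$ and all $c,y_0>0$,
\[
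\PP\big(|Y_i|\ge y_0\text{ and }nP_i\le cT\text{ for some }i\big)
\le\frac{c}{\PP(|Z+a|\le y_0)} .
\]
\end{thm}

\begin{proof}
The function $\log\Lambda_\mu$ is even in $Y$, and it is convex because it is the logarithm of a sum of exponentials of affine functions. Thus $\{T\ge z\}$ is closed, convex and symmetric. By Fact \ref{anderson}, $\PP(T\ge z\mid Y_i=y)$ is a nonincreasing function of $|y|$. Since $P_i$ is uniform,
\begin{equation}\label{bonf1}
\PP(|Y_i|\ge y_0,\ nP_i\le cT)
\le\int_0^1\PP(T\ge nv/c\mid Y_i=y_0)\,dv
\le\frac cn\,\EE[T\mid Y_i=y_0].
\end{equation}
For the same reason, $\EE[\Lambda_\mu^{-1}\mid Y_i=y]$ is nonincreasing in $|y|$. Hence
\[
1=\frac1n\sum_i\EE\Big[\frac{e^{-\mu^2/2}\cosh(\mu Y_i)}{\Lambda_\mu}\Big]
\ge\PP(|Z+\mu|\le y_0)\cdot\frac1n\sum_i\EE[\Lambda_\mu^{-1}\mid Y_i=y_0].
\]
Over $\mu\in[0,a]$, the probability on the right is smallest at $\mu=a$. Jensen's inequality gives $T\le1-\nu[0,a]+\int\Lambda_\mu^{-1}\,\nu(d\mu)$, so
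\[
\frac1n\sum_i\EE[T\mid Y_i=y_0]\le\frac1{\PP(|Z+a|\le y_0)} .
\]
Now sum \eqref{bonf1} over $i$.
\end{proof}

\begin{rem}
Applying Anderson's inequality after conditioning on one coordinate goes back to \cite{sidak}. Step \eqref{bonf1} is in the spirit of the positive regression argument of \cite{by}, and weights that are normalized only in expectation appear in \cite{iwr}. The additional step here is the likelihood ratio identity, which bounds the average conditional weight for every $R$.
\end{rem}

\section{A Bayesian Test}

Give prior probability $r\in(0,1)$ to $M_0$ and $(1-r)/n$ to each $M_i$. Under $M_i$ let $\mu\sim N(0,t)$, that is, $\theta_i\sim N(0,t/\Omega_{ii})$. If $\Omega$ has constant diagonal, as it does under equicorrelation, this is the prior $\theta_i\sim N(0,\tau^2)$ of \cite{cb} with $t=\tau^2\Omega_{11}$. The same formulas describe single effect regression \cite{susie} with standardized predictors, known noise variance and a null model added. There $R$ is the correlation matrix of the predictors.

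The Bayes factor of $M_i$ to $M_0$ is $B_t(Y_i)$, where
\[
B_t(y)=\frac1{\sqrt{1+t}}\exp\Big\{\frac{t\,y^2}{2(1+t)}\Big\}.
\]
For a threshold $p\in(0,1)$, write
\[
L(t)=\frac1n\sum_jB_t(Y_j),\qquad
L_{-i}(t)=\frac1n\sum_{j\ne i}B_t(Y_j),\qquad
q=\frac r{1-r},\qquad \lambda=\frac p{1-p}.
\]
Then $P(M_i\mid X)=B_t(Y_i)/[n\{q+L(t)\}]$. This exceeds $p$ exactly when
\begin{equation}\label{accept}
B_t(Y_i)/n>\lambda\{q+L_{-i}(t)\}.
\end{equation}

\begin{defn}[False positive probability]
For a constant or a statistic $\hat t$ with values in $[0,\infty)$, $\FPP(R,\hat t)$ is the null probability that \eqref{accept} holds at $t=\hat t$ for some $i$.
\end{defn}

If \eqref{accept} holds for some index, it holds for any index maximizing $|Y_i|$. Unless stated otherwise, $p$ and $r$ are fixed and $n\to\infty$.

\begin{rem}\label{crude}
Maximizing over $t$, as in \cite{els}, gives
\begin{equation}\label{els}
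B_t(y)\le e^{y^2/2}\min\{1,\ e^{-1/2}/|y|\}.
\end{equation}
Dropping $L_{-i}$ from \eqref{accept} and using \eqref{els}, Fact \ref{mills} and a union bound yields
$\FPP(R,\hat t)\le\{\sqrt{2\pi e}\,\lambda q\log(n\lambda q)\}^{-1}$ whenever $n\lambda q>1$. An upper bound of order $1/\log n$ is therefore elementary. To find the sharp constant one must keep $L_{-i}$, which for general $R$ need not concentrate and can depend strongly on $Y_i$.
\end{rem}

\section{Asymptotic frequentist properties}

\subsection{Posterior probabilities}

Put $H(s)=2\Phi(\sqrt{2s})-1$. Since $sH'(s)$ is bounded,
\begin{equation}\label{Hcont}
\sup_{s>0}|H(cs)-H(s)|\to0\qquad\text{as }c\to1 .
\end{equation}
For independent variables, $H$ arises as the limit of the average Bayes factor in the Appendix of \cite{cb}. We need a version that is uniform in $t$ and conditional on one large score.

\begin{lem}\label{background}
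Assume (W). Let $i=i_n$ be any index and let $y=y_n$ satisfy $u\le y\le Cu$ for a fixed $C$. Conditionally on $|Y_i|=y$, the probability that $\max_{j\ne i}|Y_j|<y$ tends to one, and
\[
\sup_{t\ge0}\frac{\big|L_{-i}(t)-H\big(\frac{\log n}{1+t}\big)\big|}{1+B_t(y)/n}\to0
\quad\text{in probability.}
\]
\end{lem}

\begin{proof}
By symmetry we may condition on $Y_i=y$. The conditional distribution is that of
\begin{equation}\label{coupling}
Y_j'=Y_j+R_{ij}(y-Y_i),\qquad Y\sim N_n(0,R).
\end{equation}
The set $J=\{j:|R_{ij}|>u^{-3}\}$ contains $i$ and has at most $u^6\Gamma_n=n^{o(1)}$ elements. By union bounds, with probability tending to one,
\[
\max_j|Y_j|\le u-1/u\qquad\text{and}\qquad\max_{j\in J}|Y_j|=o(u).
\]
We work on this event.

For $j\notin J$ we have $Y_j'-Y_j=O(u^{-2})$. Hence $|Y_j'|<u$ and $B_t(Y_j')=\{1+O(1/u)\}B_t(Y_j)$, uniformly in $j$ and $t$. Also $n^{-1}\sum_{j\in J}B_t(Y_j)\le n^{-1+o(1)}$ by \eqref{els}. Lemma \ref{lln} applies to $Y$ by Fact \ref{hermite}, and gives
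\[
\frac1n\sum_{j\notin J}B_t(Y_j')=\int_{-u}^uB_t\,\varphi+o_P(1)=H\Big(\frac{\log n}{1+t}\Big)+o_P(1)
\]
uniformly in $t$.

Fix $\rho_1\in(\rho_0,1)$. For $j\in J\setminus\{i\}$ we have $|Y_j'|\le\rho_1y$, so these indices contribute at most $n^{-1+o(1)}B_t(\rho_1y)$ to $L_{-i}(t)$. If $t\le1/(2C^2)$, then $B_t(\rho_1y)\le n^{1/2}$. Otherwise $B_t(\rho_1y)\le n^{-c}B_t(y)$ for a fixed $c>0$. In both cases the contribution is $o(1)\{1+B_t(y)/n\}$.
\end{proof}

\subsection{False positive probability}

For a prespecified prior variance, independence is asymptotically least favourable at every threshold.

\begin{thm}[Prespecified prior variance]\label{fixed}
Let $t_n$ be nonrandom and bounded away from zero. Put
\[
\Pi(z)=n\,\PP\big(B_{t_n}(Z)>n\lambda z\big),\qquad z_n=q+H\Big(\frac{\log n}{1+t_n}\Big).
\]
Then $\sup_R\FPP(R,t_n)\sim\Pi(z_n)$. Under (W), $\FPP(R,t_n)\sim\Pi(z_n)$.
\end{thm}

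\begin{proof}
Write $t=t_n$ and $\gamma=1+1/t$, which is bounded. For $z\ge q$ and large $n$,
\begin{equation}\label{yz}
\Pi(z)=2n\bar\Phi(y(z)),\qquad y(z)^2=\gamma\{u^2+2\log(\lambda z)+\log(1+t)\}.
\end{equation}
Since $u^2/t+\log(1+t)\to\infty$, eventually $y(q)\ge u$. As a function of $z$, $z^\gamma\Pi(z)$ is proportional to $e^{y(z)^2/2}\bar\Phi(y(z))$. Fact \ref{mills} therefore gives
\begin{equation}\label{regvar}
\Pi(z)\le(1+o(1))\,(z_n/z)^\gamma\,\Pi(z_n)\qquad\text{uniformly in }z\ge q,
\end{equation}
with asymptotic equality uniformly for bounded $z$.

It suffices to prove the lower bound under (W) and the upper bound along an arbitrary sequence of matrices. By passing to subsequences, assume that $t_n$ and $y(q)/u$ converge in $(0,\infty]$.

\medskip\noindent\textit{Lower bound.}
Fix a small $\epsilon>0$ and condition on $|Y_i|=y=y(z)$, where $z_n+\epsilon\le z\le1/\epsilon$. We claim that, uniformly in $i$ and $z$, the index $i$ is the unique maximizer of $|Y_j|$ with probability tending to one, and $q+L_{-i}(t)=z_n+o_P(1)$.

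If $y(q)/u$ is bounded, this is Lemma \ref{background}. Otherwise $\log(1+t)/\log n\to\infty$, so $z_n\to q$. By \eqref{coupling}, $\max_{j\ne i}|Y_j|\le\rho_1y$ with probability tending to one. On that event $L_{-i}(t)\le B_t(\rho_1y)\le n\lambda z\,e^{-cy^2}\to0$, with $c>0$ fixed. This proves the claim.

So \eqref{accept} holds with conditional probability tending to one. The events that different indices are the unique maximizer are disjoint, whence
\[
\FPP(R,t)\ge(1-o(1))\{\Pi(z_n+\epsilon)-\Pi(1/\epsilon)\}.
\]
Use the equality case of \eqref{regvar} and let $\epsilon\to0$.

\medskip\noindent\textit{Upper bound, Case I: $t_n\to\infty$.}
Let $\xi$ be the prior distribution of $|\mu|$, so that $L(t)=\int\Lambda_\mu\,\xi(d\mu)$. Put $a=u/\sqrt\gamma-\sqrt u$. By \eqref{Hcont},
\[
q+\xi[0,a]=q+H\big(a^2/(2t)\big)=z_n+o(1).
\]
Suppose that \eqref{accept} holds for $i$, and put $z=B_t(Y_i)/(n\lambda)$. For large $n$, $|Y_i|\ge y(q)\ge\sqrt\gamma\,u$. The posterior distribution of $\mu$ under $M_i$ is $N(Y_i/\gamma,1/\gamma)$, which gives mass at most $\bar\Phi(\sqrt u)$ to $[-a,a]$. Thus the $i$th term of $\int_0^a\Lambda_\mu\,d\xi$ is at most $\lambda z\bar\Phi(\sqrt u)$. By \eqref{accept} and Jensen's inequality,
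\[
\{1+\lambda\bar\Phi(\sqrt u)\}\,z\ge q+\int_0^a\Lambda_\mu\,d\xi\ge\frac{q+\xi[0,a]}{T},
\]
where $T$ is formed with $\nu=\xi|_{[0,a]}/(q+\xi[0,a])$. Since $\gamma\to1$ and $z\ge q$, \eqref{regvar} gives
\[
nP_i=\Pi(z)\le(1+o(1))\,(z_n/z)\,\Pi(z_n)\le(1+o(1))\,\Pi(z_n)\,T .
\]
The $o(1)$ terms are nonrandom. Apply Theorem \ref{bonf} with $y_0=u$.

\medskip\noindent\textit{Upper bound, Case II: $t_n\to t_*<\infty$.}
Let $\delta=u^{-1/2}$, and call $j\ne i$ a neighbour of $i$ if $|R_{ij}|>\delta$. Let $\mathcal S$ be the set of indices with at most $\delta n$ neighbours. Along a further subsequence, $|\mathcal S|/n\to f$. For any fixed $c>0$,
\begin{equation}\label{split}
n\,\PP\big(\text{\eqref{accept} holds for }i\big)\le\Pi(q+c)+\Pi(q)\sup_{y\ge u}\PP\big(L_{-i}(t)\le c\mid Y_i=y\big),
\end{equation}
and $\Pi(q)=O(\Pi(z_n))$.

Let $i\notin\mathcal S$. Given $Y_i=y\ge u$, each neighbour has $|Y_j|\ge\sqrt u/2$ except with probability at most $\bar\Phi(\sqrt u/2)$. By Markov's inequality, at least half of them do so except with probability at most $2\bar\Phi(\sqrt u/2)$. In that case $L_{-i}(t)\ge(\delta/2)B_t(\sqrt u/2)\to\infty$. Since $c$ is arbitrary, \eqref{split} and \eqref{regvar} show that these indices contribute $o(\Pi(z_n))$ in total.

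Let $i\in\mathcal S$, and put $\psi=\min(B_t,A)$ for a large constant $A$. By Fact \ref{hermite},
\[
\Var\Big\{\frac1n\sum_{j\in\mathcal S\setminus\{i\}}\psi(Y_j)\Big\}\le A^2(1/n+\delta+\delta^2)\to0 .
\]
The limit of $\EE\psi(Z)$ approaches one as $A\to\infty$. For $j\notin\mathcal S$ use $B_t(Y_j)\ge(1+t)^{-1/2}$. It follows that $\PP(L_{-i}(t)\le c)\to0$, uniformly in $i\in\mathcal S$, whenever
\[
c<c_f:=f+(1-f)(1+t_*)^{-1/2}.
\]
The set $\{L_{-i}(t)\le c\}$ is convex and symmetric. By Fact \ref{anderson}, the supremum in \eqref{split} is at most $\PP(L_{-i}(t)\le c)/\PP(|Z|\le u)\to0$. With $\gamma_*=1+1/t_*$, and because $c_f\le 1$, we obtain
\[
\limsup\frac{\FPP(R,t)}{\Pi(z_n)}\le f\Big(\frac{q+1}{q+c_f}\Big)^{\gamma_*}\le f\,c_f^{-\gamma_*}.
\]
This is at most one, since concavity gives $f^{1/\gamma_*}\le f+(1-f)/(1+t_*)\le c_f$.
\end{proof}

\begin{rem}
For fixed $t$, \eqref{yz} gives
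\[
\sup_R\FPP(R,t)\sim\frac{n^{-1/t}}{\sqrt{\pi(1+1/t)\log n}}
\Big\{\frac{(1-p)(1-r)}{p\sqrt{1+t}}\Big\}^{1+1/t}.
\]
The polynomial rate in Section 5.2 of \cite{cb}, where $t=\tau^2/(1-\rho)+O(1/n)$, is thus the worst possible for that value of $t$.
\end{rem}

\section{Adaptive choice of the prior variance}

The relevant variances are now of order $\log n$. For $s>0$ define
\[
k_s(b)=2\sqrt{s/\pi}\;e^{-sb^2},\qquad
G(s)=\frac{q+H(s)}{k_s(1)},\qquad K(s)=\frac1{2\lambda G(s)} .
\]
Then $H(s)=\int_0^1k_s(b)\,db$, $H'(s)=k_s(1)/(2s)$ and $k_s(1)<1/2$. By \eqref{yz} and Fact \ref{mills},
\begin{equation}\label{Kmeaning}
\Pi(z_n)\sim K(s)/\log n\qquad\text{if }t_n\sim(\log n)/s .
\end{equation}
Differentiation gives
\begin{equation}\label{ode}
2s\,G'(s)=1+(2s-1)G(s).
\end{equation}
The function $G$ tends to infinity at $0$ and at $\infty$, and \eqref{ode} implies $sG''=G>0$ wherever $G'=0$. So $G$ has exactly one stationary point $\bar s$, its minimum. This point depends only on $r$. By \eqref{ode}, $\bar s<1/2$ and
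\[
\bar\kappa:=\max_sK(s)=(1/2-\bar s)/\lambda .
\]
Since $K$ decreases on $[1/2,\infty)$, the equation
\begin{equation}\label{kappa}
\kappa=K(1/2+\kappa)
\end{equation}
has a unique positive solution. This is equation \eqref{kappaintro}.

\subsection{A bound for arbitrary dependence}

An estimate $\hat t$ need not concentrate when $R$ is arbitrary. The next proof removes $\hat t$ by a convexity argument, leaving an event to which Theorem \ref{bonf} applies. The parameter $\eta$ determines a Lagrange multiplier for the likelihood equation.

\begin{lem}\label{core}
Fix $\eta\in[0,1)$. If $\eta=0$, let $\mathcal I=(0,\infty)$ and allow any statistic $\hat t$. If $\eta>0$, let $\mathcal I=[1/2,\infty)$ and allow any statistic such that $L'(\hat t)=0$ whenever $\hat t>0$. Define
\[
\beta(s)=\frac\eta{2s-\eta},\qquad
Q(s)=\frac{1/\lambda+(2s-1)\beta(s)}{2\{G(s)+\beta(s)\}} .
\]
If $Q'(s_0)=0$ at some $s_0\in\mathcal I$, then
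\[
\limsup_{n\to\infty}\ (\log n)\sup_{R,\hat t}\FPP(R,\hat t)\le Q(s_0).
\]
\end{lem}

\begin{proof}
\textit{Step 1: rescaling.}
Suppose that a false positive occurs. Let $i$ maximize $|Y_j|$ and put $y=|Y_i|$. Then $e^{y^2/2}\ge B_{\hat t}(y)>n\lambda q$, so for large $n$ we have $\hat t>0$ and $y\ge u-1$. Set
\[
s=\frac{y^2}{2(1+\hat t)},\qquad b_j=\frac{|Y_j|}y\in[0,1],\qquad w_j=\frac1{2ny\,\varphi(Y_j)} .
\]
Then $B_{\hat t}(Y_j)/n=w_jk_s(b_j)$ exactly, and \eqref{accept} becomes
\begin{equation}\label{acc2}
q+\sum_{j\ne i}w_jk_s(b_j)<w_ik_s(1)/\lambda .
\end{equation}
By Fact \ref{mills},
\begin{equation}\label{pw}
nP_i\le\frac1{y^2w_i}.
\end{equation}
Fix a large $A$. By \eqref{pw} and a union bound, false positives with $w_i>\lambda A$ have probability at most $1/\{(u-1)^2\lambda A\}$.

Assume from now on that $w_i\le\lambda A$. Then $y\le u+1$ for large $n$. Also \eqref{acc2} gives $k_s(1)>q/A$, which confines $s$ to a fixed compact subset of $(0,\infty)$. The error terms below are nonrandom and do not depend on $R$ or $\hat t$.

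\medskip\noindent\textit{Step 2: the likelihood equation.}
If $\eta>0$, the equation $L'(\hat t)=0$ reads $\sum_jw_jk_s(b_j)(1-2sb_j^2)=0$. As all $b_j\le1$, it forces $s\ge1/2$. It can be rewritten as
\[
\sum_{j\ne i}w_jk_s(b_j)(1-2sb_j^2)=w_ik_s(1)(2s-1).
\]
Adding $\beta(s)$ times this identity to \eqref{acc2} gives
\begin{equation}\label{acc3}
q+\sum_{j\ne i}w_jg_s(b_j)<w_ih(s),
\end{equation}
where
\begin{align*}
g_s(b)&=k_s(b)\{1+\beta(s)(1-2sb^2)\}=\frac{2s}{2s-\eta}\,(1-\eta b^2)\,k_s(b),\\
h(s)&=k_s(1)\{1/\lambda+(2s-1)\beta(s)\}.
\end{align*}
If $\eta=0$, then \eqref{acc3} is just \eqref{acc2}. In either case $s$ lies in a fixed compact subset of $\mathcal I$. Because $\eta<1$, the even functions $g_s$ are uniformly bounded, Lipschitz and bounded away from zero on $[-1,1]$.

\medskip\noindent\textit{Step 3: passing to likelihood ratios.}
Let $a=u-\sqrt u$. Put $m(b)=\Lambda_{bu}$ for $0\le b\le a/u$, and $m(b)=1$ for $a/u<b\le1$. From
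\[
\Lambda_\mu=y\sum_jw_j\{\varphi(\mu-|Y_j|)+\varphi(\mu+|Y_j|)\}
\]
we get
\[
\int_0^{a/u}g_s(b)m(b)\,db=\frac yu\sum_jw_j\int_{-a}^ag_s(\mu/u)\,\varphi(\mu-|Y_j|)\,d\mu .
\]
Since $|\mu/u-b_j|\le(|\mu-|Y_j||+1)/u$, the $j$th integral is at most $g_s(b_j)+O(1/u)=(1+o(1))g_s(b_j)$. The $i$th integral is $O(\bar\Phi(\sqrt u-1))$, and $w_i$ is bounded. The integral of $g_sm$ over $(a/u,1]$ is $O(u^{-1/2})$. Absorbing the additive errors into $q>0$, we deduce from \eqref{acc3} that
\begin{equation}\label{acc4}
q+\int_0^1g_s(b)m(b)\,db\le(1+o(1))\,w_ih(s).
\end{equation}

\medskip\noindent\textit{Step 4: removing $s$.}
The derivative of $bk_s(b)$ in $b$ is $k_s(b)(1-2sb^2)$. Therefore
\[
D(s):=q+\int_0^1g_s(b)\,db=k_s(1)\{G(s)+\beta(s)\},\qquad Q=\frac h{2D}.
\]
Let $\nu(db)=g_{s_0}(b)\,db/D(s_0)$ on $[0,1]$. Its mass is $\vartheta=1-q/D(s_0)\in(0,1)$. Put
\[
T=\exp\Big\{-\int\log m\,d\nu\Big\},\qquad
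F(s)=\int\log\frac{g_s}{g_{s_0}}\,d\nu-\log h(s).
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
q+\int_0^1g_sm\,db=D(s_0)\Big\{1-\vartheta+\int\frac{g_sm}{g_{s_0}}\,d\nu\Big\}
\ge\frac{D(s_0)\,h(s)\,e^{F(s)}}{T}.
\end{equation}
Up to an affine function of $s$, $F(s)$ equals
\[
-\frac{1-\vartheta}2\log s-\vartheta\log\Big(1-\frac\eta{2s}\Big)
-\log\Big(\frac1\lambda+\eta-\frac{\eta(1-\eta)}{2s-\eta}\Big).
\]
The argument of each logarithm is positive and concave on $\mathcal I$, so $F$ is convex there. Moreover
\[
F'(s_0)=\frac{D'(s_0)}{D(s_0)}-\frac{h'(s_0)}{h(s_0)}=-\frac{Q'(s_0)}{Q(s_0)}=0 .
\]
Hence $F(s)\ge F(s_0)=-\log h(s_0)$. With \eqref{acc4} and \eqref{jensen}, this gives $1/w_i\le(2+o(1))Q(s_0)T$. Then \eqref{pw} gives
\[
nP_i\le(1+o(1))\,\frac{Q(s_0)}{\log n}\,T .
\]
The weight $T$ has the form required in Theorem \ref{bonf}, for the image of $\nu|_{[0,a/u]}$ under $b\mapsto bu$. Apply that theorem with $y_0=u-1$, noting that $y_0-a\to\infty$. Together with Step 1, this bounds the limit superior by $Q(s_0)+1/(2\lambda A)$. Let $A\to\infty$.
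\end{proof}

\subsection{The choice which maximizes FPP}

Section 6.1 of \cite{cb} asks for the nonrandom prior variance with the largest FPP. To first order, the answer does not increase if the covariance is arbitrary and the variance may be chosen after seeing the data.

\begin{thm}[Largest false positive probability]\label{maxfpp}
For all $p,r\in(0,1)$,
\[
\sup_R\ \sup_{\hat t}\ \FPP(R,\hat t)=\frac{\bar\kappa+o(1)}{\log n},
\]
where $\hat t$ ranges over all statistics. Under (W), the choice $t_n=(\log n)/\bar s$ attains this value asymptotically.
\end{thm}

\begin{proof}
Use Lemma \ref{core} with $\eta=0$, so that $Q=K$, and with $s_0=\bar s$. The lower bound follows from Theorem \ref{fixed} and \eqref{Kmeaning}.
\end{proof}

Chang and Berger propose letting $p$ decrease with $n$ to reach a prescribed frequentist level. One calibration works for every covariance matrix.

\begin{cor}\label{level}
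Fix $\alpha\in(0,1)$ and use the threshold $p_n=(1/2-\bar s)/(\alpha\log n)$. Then
\[
\limsup_{n\to\infty}\ \sup_{R,\hat t}\FPP(R,\hat t)\le\alpha .
\]
For independent scores and $t_n=(\log n)/\bar s$, the FPP tends to $1-e^{-\alpha}$.
\end{cor}

\begin{proof}
Follow the proof of Lemma \ref{core} with $\eta=0$ and $\lambda=\lambda_n\sim p_n$. The bounds $|y-u|\le1$, $k_s(1)>q/A$ and $w_i=O(1)$ remain valid, and $g_s$, $s_0$ and $\nu$ do not involve $\lambda$. The error terms are therefore still $o(1)$, and
\[
\lambda_n(\log n)\,\FPP(R,\hat t)\le1/2-\bar s+1/(2A)+o(1).
\]
This proves the first claim.

For the second, a false positive occurs exactly when $\max_iB_{t_n}(Y_i)>np_n\{q+L(t_n)\}$. Lemma \ref{lln} gives $L(t_n)\to H(\bar s)$ in probability. Fact \ref{mills} gives $n\PP(B_{t_n}(Z)>np_nz)\to\alpha\{q+H(\bar s)\}/z$ for each $z>0$. The claim follows from independence of the $Y_i$, on taking $z$ just above and just below $q+H(\bar s)$.
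\end{proof}

\subsection{Type II maximum likelihood estimation}

The marginal likelihood of $t$ is proportional to $q+L(t)$. Since $L(0)=1$ and $L(t)\to0$ as $t\to\infty$, it has a maximizer on $[0,\infty)$. Let $\hat t_{\rm ML}$ be any measurable choice of maximizer.

\begin{thm}[Type II MLE under arbitrary dependence]\label{main}
Let $p,r\in(0,1)$, and let $\kappa$ solve \eqref{kappa}.
\begin{enumerate}
\item Under (W), $\FPP(R,\hat t_{\rm ML})=(\kappa+o(1))/\log n$. In the equicorrelated model this holds uniformly in $\rho\in[0,1)$.
\item If $p\ge1/3$, or more generally if $2\kappa^2<p(1+2\kappa)$, then
\[
\sup_R\FPP(R,\hat t_{\rm ML})=\frac{\kappa+o(1)}{\log n}.
\]
The upper bound also holds for any local maximizer of the marginal likelihood.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Part 1.}
The function $ny\varphi(y)$ decreases on $y\ge1$ and equals $u/\sqrt{2\pi}$ at $y=u$. Let $y_x\ge1$ solve $ny\varphi(y)=x$. For $x$ in a compact subset of $(0,\infty)$ and large $n$, we have $y_x\ge u$, $y_x\sim u$ and, by Fact \ref{mills},
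\begin{equation}\label{intensity}
n\,\PP(|Z|\ge y_x)\sim x/\log n .
\end{equation}
With $s=y_x^2/\{2(1+t)\}$ we also have $B_t(y_x)/n=k_s(1)/(2x)<1/(4x)$. In particular, \eqref{accept} requires $|Y_i|\ge y_{1/(\lambda q)}$.

Condition on $|Y_i|=y_{x_n}$, where $x_n\to x\in(0,\infty)$. By Lemma \ref{background}, $i$ is the unique maximizer of $|Y_j|$ with probability tending to one. By the same lemma and \eqref{Hcont}, uniformly in $t\ge0$,
\[
L_{-i}(t)=H(s)+o_P(1),\qquad L(t)=\ell_x(s)+o_P(1),\qquad \ell_x(s):=\frac{k_s(1)}{2x}+H(s).
\]
Now
\[
\ell_x'(s)=\frac{k_s(1)}{2sx}\Big(\frac12+x-s\Big),
\]
so $\ell_x$ increases strictly up to $1/2+x$ and decreases strictly afterwards. The value of $s$ corresponding to $\hat t_{\rm ML}$ therefore tends to $1/2+x$ in probability. The conditional probability of \eqref{accept} then tends to one if $x<K(1/2+x)$, that is, if $x<\kappa$. It tends to zero if $x>\kappa$.

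The sequences $i$ and $x_n$ were arbitrary, so these limits are uniform in $i$ and on compact subsets of $(0,\infty)\setminus\{\kappa\}$. By \eqref{intensity}, the values $x\le\epsilon$ and $|x-\kappa|\le\epsilon$ contribute at most $(3\epsilon+o(1))/\log n$ to the FPP. Sum over the maximizing index, use \eqref{intensity} for the remaining values, and let $\epsilon\to0$. Uniformity in $\rho$ follows because (W) holds along every sequence $\rho_n\in[0,1)$.

\medskip\noindent\textit{Part 2.}
The lower bound follows from Part 1. For the upper bound, apply Lemma \ref{core} with
\[
s_0=\frac12+\kappa,\qquad \eta=\frac{2s_0\kappa}{2ps_0+\kappa},
\qquad\text{so that}\quad\beta(s_0)=\frac\kappa{2ps_0}.
\]
The requirement $\eta<1$ is equivalent to $2\kappa^2<p(1+2\kappa)$. We have
\[
Q(s)-\kappa=\frac{1/\lambda-2\kappa G(s)+2(s-s_0)\beta(s)}{2\{G(s)+\beta(s)\}} .
\]
By \eqref{kappa}, $2\kappa G(s_0)=1/\lambda$, so the numerator vanishes at $s_0$. By \eqref{ode},
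\[
G'(s_0)=\frac{1+1/\lambda}{2s_0}=\frac1{2ps_0}.
\]
The derivative of the numerator at $s_0$ is thus $2\beta(s_0)-2\kappa G'(s_0)=0$. Hence $Q(s_0)=\kappa$ and $Q'(s_0)=0$, and the lemma gives the bound.

Finally let $p\ge1/3$, so that $\lambda\ge1/2$. Four terms of the exponential series give
\[
G(1)>\int_0^1e^{1-b^2}\,db>1+\frac23+\frac4{15}+\frac8{105}>2 .
\]
Therefore $K(1)<1/2$, so $\kappa<1/2$ and $2\kappa^2/(1+2\kappa)<1/4<p$.
\end{proof}

\begin{rem}\label{correction}
Sections 6.1 and 6.2 of \cite{cb} take a posterior approximation derived for fixed $\tau^2$ and apply it with $\tau^2$ of order $\log n$. This replaces $L_{-i}$ in \eqref{accept} by $1$, whereas its limit on that scale is $H(s)<1$. Their constants are accordingly $\max_sK_0(s)$ and the solution of $x=K_0(1/2+x)$, where $K_0(s)=k_s(1)/\{2\lambda(q+1)\}$. Since $K_0<K$, both are too small, although the rate $1/\log n$ is right. For $p=r=1/2$ the coefficients of $1/\log n$ are as follows.
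\begin{center}
\begin{tabular}{lccc}
 & stated in \cite{cb} & sharp value & bound of Remark \ref{crude}\\ \hline
Type II MLE & $0.120$ & $0.137$ & $0.242$\\
Variance maximizing the FPP & $0.121$ & $0.147$ & $0.242$
\end{tabular}
\end{center}
In this case the maximizing variance is $t\approx2.83\log n$ rather than $2\log n$.
\end{rem}

The restriction on $p$ in Theorem \ref{main} cannot simply be dropped. At small thresholds, a vanishing amount of correlation among the scores can multiply the FPP by a large factor.

\begin{thm}[Small thresholds]\label{small}
Fix $r$, and let $R_{ij}=1/(2\log n)$ for all $i\ne j$. There is $c>0$ such that, for all sufficiently small $p$,
\[
\liminf_{n\to\infty}\ (\log n)\,\FPP(R,\hat t_{\rm ML})\ge c/p .
\]
In contrast, $\kappa=O(\log(1/p))$ as $p\to0$.
\end{thm}

\begin{proof}
The last claim follows from $\kappa=K(1/2+\kappa)\le e^{-\kappa/2}/(\lambda q)$.

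For the first, write $Y_j=Z_0/u+\sqrt{1-u^{-2}}\,Z_j$ with independent standard normal $Z_0,\dots,Z_n$, and condition on $Z_0=z$. The $Y_j$ are then independent, and $\max_j|Y_j|<u$ with probability tending to one. Their density $d_n$ satisfies
\begin{equation}\label{ratio}
d_n(bu)/\varphi(bu)\to e^{bz-b^2/2}\qquad\text{uniformly for }|b|\le2 .
\end{equation}
Put $s=(\log n)/(1+t)$. A single term of $L(t)$ is negligible by \eqref{els}, so Lemma \ref{lln} gives, uniformly in $t$,
\[
L_{-i}(t)=S_z(s)+o_P(1),\qquad S_z(s):=\int_0^1k_s(b)\,e^{-b^2/2}\cosh(bz)\,db .
\]
Choose $z_0>0$ so that $S_z(1)\ge3$ and $e^{-1/2}\cosh z\ge1$ for $z\ge z_0$. Restrict attention to $z\in[z_0,z_0+1]$. Then $S_z\le C_0:=\cosh(z_0+1)$. Uniformly in these $z$, $S_z(s)$ tends to $0$ as $s\to0$ and to $1$ as $s\to\infty$. Hence $S_z\le3/2$ outside a fixed compact interval $\mathcal J\subset(0,\infty)$. Set
\[
c_1=\frac{\min_{s\in\mathcal J}k_s(1)}{2(q+C_0+1)} .
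\]

Now condition also on $|Y_i|=y_x$, where $1/2\le x\le c_1/\lambda$. This does not change the distribution of the other scores. Since $B_t(y_x)/n<1/2$, we have $L\le2+o_P(1)$ uniformly for $s\notin\mathcal J$, while $L\ge3-o_P(1)$ at $s=1$. With probability tending to one, the MLE therefore has $s\in\mathcal J$. At such $s$,
\[
B_t(y_x)/n\ge(1-o(1))\,\lambda(q+C_0+1).
\]
So with probability tending to one, \eqref{accept} holds and $i$ is the unique maximizer of $|Y_j|$.

Summing over $i$ and using \eqref{intensity} and \eqref{ratio}, the FPP given $Z_0=z$ is at least $(c_1/\lambda-1/2-o(1))/\log n$. Integrate over $z\in[z_0,z_0+1]$ and apply Fatou's lemma.
\end{proof}

Since $\bar\kappa=O(1/p)$, Theorems \ref{maxfpp} and \ref{small} show that the worst-case coefficient for the Type II MLE has exact order $1/p$ as $p\to0$.

\section{Conclusions}

The false positive control found in \cite{cb} does not depend on equicorrelation. To first order, no covariance matrix gives a larger FPP than independence when the prior variance is prespecified and bounded away from zero, or when it is estimated by Type II maximum likelihood and $p\ge1/3$. At small thresholds, estimation of the variance makes the test sensitive to weak dependence. A calibration to a fixed frequentist level requires small thresholds, and Corollary \ref{level} gives one that is asymptotically valid for every covariance matrix and every estimate of the variance.

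The sharp results are first-order limits, and no rate of convergence is claimed. They concern a known $\Sigma$ and a prior that is common to the standardized signals. For a common prior on the unstandardized $\theta_i$ with unequal $\Omega_{ii}$, only the argument of Remark \ref{crude} carries over as it stands. The exact worst-case constant for small $p$ remains open, as does the smallest threshold at which independence is least favourable.

\section{Appendix}

\subsection{Normal Theory}

\begin{fact}[Mills' ratio]\label{mills}
For $y>0$, the ratio $\bar\Phi(y)/\varphi(y)$ is decreasing and at most $1/y$. It is asymptotic to $1/y$ as $y\to\infty$.
\end{fact}

\begin{fact}[Anderson's inequality \cite{anderson}]\label{anderson}
Let $Y\sim N_n(0,R)$, and let $C$ be closed, convex and symmetric about the origin. Then $\PP(Y\in C\mid Y_i=y)$ is even in $y$ and nonincreasing in $|y|$.
\end{fact}

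Indeed, the conditional distribution is that of $V+yRe_i$, where $V$ is a centred normal vector whose law does not depend on $y$. Singular covariances cause no difficulty, because $\PP(V+yRe_i\in C)$ is even in $y$ and log-concave by Pr\'ekopa's theorem \cite{prekopa}.

\begin{fact}\label{hermite}
If $\psi$ is bounded and even, then $0\le\operatorname{Cov}\{\psi(Y_i),\psi(Y_j)\}\le R_{ij}^2\,\EE\psi(Z)^2$.
\end{fact}

Indeed, if $c_l$ are the coefficients of $\psi$ in the orthonormal Hermite basis, the covariance equals $\sum_{l\ge1}c_{2l}^2R_{ij}^{2l}$.

\subsection{The Average Bayes Factor}

\begin{lem}\label{lln}
For each $n$, let $V_1,\dots,V_n$ have a common density $d_n$, with $d_n\le C\varphi$ on $[-u,u]$ for a fixed $C$. Suppose that $\PP(\max_j|V_j|>u)\to0$. Suppose also that, for some $\Gamma_n=n^{o(1)}$ and all bounded even $\psi$,
\[
\Var\sum_j\psi(V_j)\le n\Gamma_n\,\EE\psi(V_1)^2 .
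\]
Then
\[
\sup_{t\ge0}\Big|\frac1n\sum_jB_t(V_j)-\int_{-u}^uB_t(v)\,d_n(v)\,dv\Big|\to0\quad\text{in probability.}
\]
\end{lem}

\begin{proof}
Terms with $|V_j|>u$ can be discarded. Fix $\delta\in(0,1)$ and put $a=(1-\delta)u$. By \eqref{els},
\[
\int_{a<|v|\le u}\sup_tB_t(v)\,d_n(v)\,dv\le C\log\frac1{1-\delta}.
\]
This bounds the contribution of $a<|v|\le u$ to the integral, and also the expected supremum of its contribution to the average.

For $0\le v\le a$, let
\[
U(v)=\frac1n\sum_je^{V_j^2/2}\,\mathbf 1\{|V_j|\le v\},\qquad\Delta(v)=U(v)-\EE U(v).
\]
The variance assumption gives $\EE\Delta(v)^2\le C\Gamma_nu\,e^{a^2/2}/n\le n^{-c}$ for large $n$, with $c=c(\delta)>0$. Put $\epsilon=1/(1+t)\le1$. The contribution of $|v|\le a$ to the difference in the statement is
\[
\int_0^a\sqrt\epsilon\,e^{-\epsilon v^2/2}\,d\Delta(v).
\]
After integration by parts, its absolute value is at most $|\Delta(a)|+\int_0^av|\Delta(v)|\,dv$. This bound is free of $t$ and has expectation at most $(1+u^2)n^{-c/2}\to0$. Apply Markov's inequality and let $\delta\to0$.
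\end{proof}

\begin{thebibliography}{99}

\bibitem{anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

\bibitem{by} Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29 (2001), 1165--1188.

\bibitem{castillo} I. Castillo and \'E. Roquain. On spike and slab empirical Bayes multiple testing. \emph{Ann. Statist.} 48 (2020), 2548--2574.

\bibitem{cb} S. Chang and J. O. Berger. Comparison of Bayesian and frequentist multiplicity correction for testing mutually exclusive hypotheses under data dependence. arXiv:1611.05909 (2016). Journal version in \emph{Bayesian Anal.} 16 (2021).

\bibitem{cb2} S. Chang and J. O. Berger. Frequentist properties of Bayesian multiplicity control for multiple testing of normal means. \emph{Sankhy\=a A} 82 (2020).

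\bibitem{els} W. Edwards, H. Lindman and L. J. Savage. Bayesian statistical inference for psychological research. \emph{Psychol. Rev.} 70 (1963), 193--242.

\bibitem{iwr} N. Ignatiadis, R. Wang and A. Ramdas. E-values as unnormalized weights in multiple testing. \emph{Biometrika} 111 (2024), 417--439.

\bibitem{jkw} J. Jin, Z. T. Ke and J. Wang. Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188 (2026).

\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{ramdas} A. Ramdas. Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279 (2026).

\bibitem{scottberger} J. G. Scott and J. O. Berger. Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. \emph{Ann. Statist.} 38 (2010), 2587--2619.

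\bibitem{sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62 (1967), 626--633.

\bibitem{susie} G. Wang, A. Sarkar, P. Carbonetto and M. Stephens. A simple new approach to variable selection in regression, with application to genetic fine mapping. \emph{J. R. Stat. Soc. B} 82 (2020), 1273--1300.

\bibitem{zhang} X. Zhang. Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513 (2026).

\end{thebibliography}

\end{document}
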